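# Lot Sizing in General Finite Production Rate Networks Is NP-Hard to Approximate Within Any Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that lot sizing with constant demand and finite production rates on acyclic networks has no polynomial-time constant-factor approximation unless P = NP. This holds even with one end item and nearly equal utilizations, in contrast with the 98% guarantees for instantaneous production and for assembly systems with ordered rates. For networks of depth $D$, we give an $O(\log D)$-approximation when utilizations are bounded away from 0 and 1. When they are only required to be at least $1/2$, the best polynomial-time ratio is $D^{1/4+o(1)}$ unless P = NP.

---

Atkins, Queyranne and Sun [1] (1992) proved that power-of-two policies are 98% effective in assembly systems whose finite production rates do not increase toward the end item. Roundy and Sun [12] (1994) computed the best such policy in $O(n^3\log n)$ time. With instantaneous production, the 98% guarantee holds on every acyclic network, by Roundy [11] (1986) and Federgruen, Queyranne and Zheng [6] (1992). It is natural to ask for a similar theorem on general networks with arbitrary finite rates.

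We show that no efficient method can give any constant guarantee there unless P = NP, whatever class of policies it uses. We also give an algorithm. For $n$ facilities and depth $D$, the bounds on the approximation ratio are as follows.

| Utilizations | Hardness (Theorem 1) | Algorithm (Theorem 2) |
|---|---|---|
| in a fixed interval $[\rho',\rho'']$, $0<\rho'<\rho''<1$ | every constant if P ≠ NP; $\Omega\big((\log n)^{1/4}/\log\log n\big)$ under ETH | $O(\log D)$ |
| at least $1/2$ | $\Omega\big(D^{1/4}/\sqrt{\log D}\big)$ if P ≠ NP | $O(D^{1/4}\log^{3/4}D)$ |

Here ETH is the hypothesis of Impagliazzo and Paturi [10] (2001) that 3SAT on $q$ variables cannot be solved in time $2^{o(q)}$.

We know of no earlier superconstant hardness result for this model. The hardness results of Schulz and Telha [13] (2011) and Cohen-Hillel and Yedidsion [4] (2018) concern exact optimization in joint replenishment, for which Segev [14] (2025) gave an approximation scheme. General networks have been studied with bounds on order frequencies by Federgruen and Zheng [7] (1993), and with leadtimes by Bramel, Goyal and Zipkin [3] (2000).

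We begin by restating the problem in terms of echelon stocks. Next we map a Boolean formula to a system of linear equations, and map that system to a production network. We then derive a lower bound on the cost of every policy and use it to analyze the algorithm. A small example of the mapping closes the paper.

The model is as follows. Facility $i\in N=\{1,\dots,n\}$ makes item $i$, measured in units such that its total demand rate, external and derived, is 1. A fraction $p_{ij}\ge0$ of item $i$ is used by facility $j$, and the remaining fraction $1-\sum_jp_{ij}\ge 0$ meets constant external demand. The arcs with $p_{ij}>0$ form an acyclic network with at most $D$ facilities on any path, where $D\ge2$. Write $P=(p_{ij})$ and $A=\sum_{k\ge0}P^k$.

Facility $i$ is either idle or running at rate $1/\rho_i$, where $\rho_i\in(0,1)$ is its *utilization*. Each run costs $K_i\ge0$, and a bounded time interval contains finitely many runs. Output is available downstream as it is made, initial stocks may be chosen freely, and backlogging is forbidden. On-hand stock $I_i$ is charged at rate $H_i>0$. As usual, the echelon holding costs $h_j=H_j-\sum_iH_ip_{ij}$ are nonnegative. All data are rational.

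Let $E=AI$ be the vector of echelon stocks and let $c_i=1/\rho_i-1$. A policy is then a family of continuous functions satisfying

$$
E_i'(t)\in\{c_i,-1\},\qquad I(t)=E(t)-PE(t)\ge0. \tag{1}
$$

Its holding cost rate is $\sum_iH_iI_i=\sum_ih_iE_i$. Let $C^*$ be the infimum, over all policies, of the upper limit of the average cost. To *approximate within a factor* $g$ is to compute a number in $[C^*,gC^*]$. Time averages are written $\langle\cdot\rangle$.

A *sawtooth schedule* is a family of right-continuous, piecewise linear functions $Z_i$ with a common period such that:

- $Z\ge PZ$, and all jumps are downward;
- the slopes of $Z_i$ are at most $c_i$, and they all equal $c_i$ if $K_i>0$.

Its cost is $\sum_i(K_i\nu_i+h_i\langle Z_i\rangle)$, where $\nu_i$ is the number of jumps of $Z_i$ per unit time.

**Lemma 1 (Periodic Policies and Sawtooth Schedules)**

*(a) $C^*$ is the infimum of the costs of periodic policies.*

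*(b) $C^*$ is at most the cost of any sawtooth schedule. If every $Z_i$ has slope $c_i$ throughout, there is a policy of no greater cost in which facility $i$ starts runs only at jumps of $Z_i$.*

**Proof.** Suppose that $E\ge PE$ and that each $E_i$ is Lipschitz with slopes in $[-1,c_i]$. On each interval of a grid of mesh at most $\epsilon/(1+c_i)$, we may replace $E_i$ by one run and one idle spell with the same end values. This moves $E_i$ by at most $\epsilon$. Feasibility is restored by adding to every $E_i$ the constant $2\epsilon$ times the largest number of facilities on a path from $i$. Call this operation *chattering*.

(a) A policy of finite cost has arbitrarily large times $\Theta$ at which $E(\Theta)$ lies in a fixed bounded set. Join $E(\Theta)$ to $E(0)$ linearly over a sufficiently long interval of fixed length. Apply chattering to the added piece, and repeat the whole periodically. Now let $\Theta\to\infty$ and then $\epsilon\to0$.

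(b) Put

$$
E_i(t)=\inf_{s\ge0}\,[Z_i(t+s)+s]. \tag{2}
$$

Then $E\le Z$, and $E_i$ is Lipschitz with slopes in $[-1,c_i]$. Also $E\ge PE$, because $Z_i(t+s)+s\ge\sum_jp_{ij}[Z_j(t+s)+s]$. If $Z_i$ has slope $c_i$, then between consecutive jumps $E_i(t)+t$ is the minimum of $Z_i(t)+t$ and a constant. So $E_i$ has the slopes required in (1), and its runs start only at jumps. The other facilities have $K_i=0$, and we apply chattering to them. ∎

For a periodic policy, $\nu_i>0$ will denote the number of runs per unit time. In such a policy facility $i$ runs a fraction $\rho_i$ of the time.

The reduction starts from the following theorem of Feige [8] (1998). Consider 3CNF formulas in which each clause has three distinct variables and each variable lies in exactly five clauses. There is a constant $\gamma\in(0,1)$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses. We call the latter *far from satisfiable*.

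Fix a formula of this form with $q$ variables, and a number $m=2^\mu\ge16/\gamma$. Let $B=\{0,1\}^\mu$ with addition modulo 2, and let $r=\lceil12\mu/\gamma\rceil$. A *word* $\omega$ is a sequence of at most $r$ pairs $(e,v)$, where $e\in B\setminus\{0\}$ and $v$ is a variable. A word is *short* if its length is less than $r$. Appending $(e,v)$ to $\omega$ gives $\omega ev$.

Introduce an unknown $x(\omega,b)$ for each word $\omega$ and each $b\in B$. For each short word $\omega$, each $e\ne0$ and $b$ in $B$, each variable $v$ and each clause $Q$, write

$$
\frac1m\sum_{b'\in B}x(\omega,b')=1, \tag{3a}
$$

$$
x(\omega ev,b)+x(\omega ev,b+e)=x(\omega,b)+x(\omega,b+e), \tag{3b}
$$

$$
\sum_{\ell\in Q}x_\ell=x(\omega,b)+y_1(\omega,e,Q,b)+y_2(\omega,e,Q,b). \tag{3c}
$$

In (3c), $y_1$ and $y_2$ are further unknowns. The symbol $x_\ell$ stands for $x(\omega ev,b)$ if the literal $\ell$ is $v$, and for $x(\omega ev,b+e)$ if it is $\neg v$.

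To choose these indices at random, take the length of $\omega$ uniform on $\{0,\dots,r-1\}$. Then take its pairs and all other indices uniformly and independently.

**Lemma 2 (Sparse Solutions)**

*(a) If the formula is satisfiable, each unknown can be given a phase $\phi\in B$ so that the two sides of every equation (3b) or (3c) carry the same multiset of phases. Moreover, when all other indices of an unknown are fixed, its phase is a bijective function of $b$.*

*(b) Suppose that the formula is far from satisfiable, and give the unknowns any nonnegative values. Let $\sigma=\Pr[x(\omega,b)>0]$, and let $\varepsilon$ be the largest of the mean absolute residuals of (3a), (3b) and (3c). Then*

$$
\sigma+\frac{23\mu}{\gamma}\,\varepsilon\ge\frac\gamma8 .
$$

Finding sparse solutions of linear systems is known to be hard; see Bhattiprolu, Guruswami, Lee and Ren [2] (2025). We need a version that tolerates residuals and whose sparse solutions cover all the unknowns. Covering by a symmetric family of solutions is in the spirit of Feige and Kilian [9] (1998).

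**Proof.** (a) Fix a satisfying assignment. Give $x(\omega,b)$ the phase $b+\sum e$, where the sum is over the pairs $(e,v)$ of $\omega$ with $v$ false. This balances (3b). In (3c), a true literal has the phase of $x(\omega,b)$. Choose one true literal in each clause, and give $y_1,y_2$ the phases of the other two literals.

(b) We may assume $\varepsilon\le1$. For a nonnegative vector $u$ with at most $m$ entries, let $|u|$ be the sum of its entries divided by $m$. Let $\Psi(u)$ be $|u|$ times the base-2 entropy of the distribution proportional to $u$, with $\Psi(0)=0$. Then $0\le\Psi(u)\le\mu|u|$, and differentiation shows that $\Psi$ is nondecreasing in each entry. The binary entropy function $\psi$ satisfies

$$
2\min(s,1-s)\le\psi(s)\le\min(1,2\sqrt s).
$$

Choose $\omega,e,v$ at random, and put $x=x(\omega,\cdot)$ and $x'=x(\omega ev,\cdot)$. Let $u$ and $u'$ list their sums over the pairs $\{b,b+e\}$. The chain rule for entropy gives $\Psi(x)=\Psi(u)+J(x)$, where

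$$
J(x)=\frac1m\sum_{\{b,b+e\}}(x_b+x_{b+e})\,\psi\!\left(\frac{x_b}{x_b+x_{b+e}}\right).
$$

The same holds for $x'$. We estimate three terms.

First, $J(x)\le\frac1m\sum_bx_b\mathbf 1[x_{b+e}>0]$. The average of this bound over $e$ is at most $|x|$ times the fraction of positive entries of $x$. By (3a),

$$
\mathbb E J(x)\le\sigma+\varepsilon .
$$

Second, fix $\omega,e,b$, and declare $v$ true when $x(\omega ev,b)\ge x(\omega ev,b+e)$. For a false literal, $x_\ell$ is the smaller of these two numbers. So in a violated clause, $x(\omega,b)$ is at most the sum of three such minima and the absolute residual of (3c). At least a fraction $\gamma$ of the clauses are violated, and all variables occur equally often. Hence

$$
\gamma(1-\varepsilon)\le3\,\mathbb E\min(x'_b,x'_{b+e})+\varepsilon\le3\,\mathbb EJ(x')+\varepsilon ,
$$

and $\mathbb EJ(x')\ge\gamma/3-\varepsilon$.

Third, let $\zeta=|(u-u')^+|$, so that $\mathbb E\zeta\le\varepsilon$ by (3b). Write $u=\min(u,u')+(u-u')^+$. The usual upper bound on the entropy of a mixture gives

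$$
\Psi(u)\le\Psi(u')+\mu\zeta+|u|\,\psi(\zeta/|u|)\le\Psi(u')+\mu\zeta+2\sqrt{\zeta|u|}.
$$

Since $\mathbb E|u|\le2$, we get $\mathbb E[\Psi(u)-\Psi(u')]\le\mu\varepsilon+3\sqrt\varepsilon$.

Together these estimates give

$$
\mathbb E[\Psi(x')-\Psi(x)]\ge\gamma/3-\sigma-(\mu+2)\varepsilon-3\sqrt\varepsilon .
$$

The left side telescopes over the length of $\omega$. By (3a) and (3b) at length $r-1$, the mean of $|x(\omega,\cdot)|$ over words of length $r$ is at most $1+2r\varepsilon$. So the left side is at most $(\mu/r)(1+2r\varepsilon)\le\gamma/12+2\mu\varepsilon$. Thus $\sigma+5\mu\varepsilon+3\sqrt\varepsilon\ge\gamma/4$. The claim follows from $3\sqrt\varepsilon\le\gamma/8+18\varepsilon/\gamma$. ∎

We now turn the equations into a network. Fix rationals $\bar c\ge0$ and $\kappa\in(0,1]$, and put

$$
d=m^2,\qquad \alpha_k=\kappa\,m^{2(k-d-1)},\qquad\beta_k=m\alpha_k .
$$

1. A *module of level $k$*, for $1\le k\le d$, has four kinds of facilities.
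   - There is one *hub* $o$, with $c_o=\bar c+\alpha_k$.
   - There is one *test* for each equation (3a), and one for each side of each equation (3b) or (3c). Tests have $c_i=\bar c+\alpha_k$.
   - There is one facility for each *unknown*, with $c_i=\bar c+\beta_k$.
   - There is one *mirror* for each equation (3b) or (3c), with $c_i=\bar c+\alpha_{k+1}$.

2. The hub supplies the tests. The share $p_{oj}$ is the probability of obtaining $j$ by choosing one of the three types of equation uniformly, then a random equation of that type, and then one of its tests uniformly.

3. A test of (3a) divides its output equally among its $m$ unknowns. Any other test sends half of its output to the mirror of its equation, and divides the rest equally among the unknowns on its side.

4. There is one module of level 1. For $k<d$, each unknown and each mirror of level $k$ sends all of its output to the hub of its own new module of level $k+1$. At level $d$ they all supply a single *end facility*, which has $c_i=\bar c+\kappa$ and meets the external demand.

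5. The hub of level 1 has $h_o=1$, and all other echelon costs are 0. Thus $H_i$ is the probability that the walk from this hub with transition matrix $P$ visits $i$. The values $H_o$ of the hubs of each level sum to 1.

6. A hub of level $k$ has $K_o=H_o/(m^3\beta_k)$. For short $\omega$, the unknown $x(\omega,b)$ of its module has setup cost $K_o\Pr(\omega,b)$. All other setup costs are 0.

A satisfying assignment lets the unknowns stagger their stops, so that each test sees almost constant demand and needs little stock. The resulting fluctuations travel downstream, where those of the $d$ levels add like the steps of a random walk. A final buffer of order $\sqrt d$ times the size of one fluctuation therefore serves all levels. If the formula is far from satisfiable, each level must hold stock of its own. The next two lemmas make this precise.

**Lemma 3 (Satisfiable Formulas)**

*If the formula is satisfiable and $\bar c=0$, there is a sawtooth schedule of period $1/\beta_1$ whose setup cost is at most 192. It has $Z\le1$ at the hub of level 1 and $Z=0$ at the end facility.*

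**Proof.** Let $\eta=1/(8m)$. A *ceiling for level $k$* is a positive function $F$ of period $1/\beta_1$, with only downward jumps, whose period splits into finitely many intervals with the following properties. On each interval $F$ is affine, with $|F'|\le\alpha_k$. If $f$ is its infimum on the interval, then $F\le2f$ there, and the interval has length at least $\eta f/\beta_k$.

The constant 1 is a ceiling for level 1. Given a ceiling $F$ for a module of level $k$, we schedule the module so that $Z_o\le F$ and so that each unknown and mirror provides a ceiling for level $k+1$.

Write $\alpha=\alpha_k$ and $\beta=\beta_k$. Cut each interval into equal *cells* whose length $T$ satisfies $\eta f/2\le\beta T\le\eta f$. Let $\theta\in[0,1)$ be the relative position in a cell. Identify $B$ with $\{0,\dots,m-1\}$, and define

$$
g_j(\theta)=\theta-\mathbf 1[\theta\ge j/m],\qquad \bar g_j(\theta)=\theta-\min\{1,(m\theta-j)^+\}.
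$$

Then $0\le\bar g_j-g_j\le1$ and $\sum_j\bar g_j=0$. For each $\theta$, we have $g_j(\theta)=\bar g_j(\theta)$ for all but one $j$. Using the phases of Lemma 2(a), set

$$
\begin{aligned}
Z_o=Z_{\rm test}&=F+(\alpha-F')\,T\,g_0,\\
Z_x&=Z_o+(\beta-\alpha)\,T\,g_{\phi(x)}\quad\text{for each unknown }x,\\
Z_{\rm mirror}&=Z_o-(\beta-\alpha)\,T\operatorname{avg}_x\bar g_{\phi(x)} .
\end{aligned}
$$

The last average is over either side of the mirror's equation, since both sides give the same function.

We have $Z_o\le F$. The constraint $Z\ge PZ$ holds with equality at the hub, and it holds at the tests because $g_j\le\bar g_j$ and $\sum_j\bar g_j=0$. Hubs and tests have slope $\alpha$, and unknowns have slope $\beta$. The slopes of a mirror are at most $m\beta=\alpha_{k+1}$ in absolute value. All jumps are downward. The hub has at most one jump per cell, and an unknown has at most two.

Let $\hat F$ be the function of an unknown or mirror. Then

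$$
|\hat F-F|\le(\alpha+\beta)T\le2\eta f .
$$

On each of the $m$ equal parts of a cell, $\hat F$ is affine and varies by at most $\beta T\le\eta f$. Its infimum $\hat f$ there lies in $[f/2,3f]$, so $\hat F\le2\hat f$. The part has length $T/m\ge\eta\hat f/(6m\beta)\ge\eta\hat f/\beta_{k+1}$. Thus $\hat F$ is a ceiling for level $k+1$. Continuing through level $d$, and putting $Z=0$ at the end facility, gives a sawtooth schedule.

To count setups, fix a time and follow the walk from a hub to an unknown or mirror. Put $\xi=(\hat F-F)/F$, so that $|\xi|\le2\eta$. The phase in each position of a random equation is uniform on $B$. Hence the terms $\bar g_\phi$ have mean 0, and the terms $g_\phi$ have mean at least $-1/m$. It follows that

$$
\mathbb E\xi\ge-\frac{2\alpha T+\beta T/m}{F}\ge-\frac{3\eta}m .
$$

Since $1/(1+\xi)\le1-\xi+2\xi^2$,

$$
\mathbb E\frac1{\hat F}\le\frac{1+3\eta/m+8\eta^2}{F}=\Big(1+\frac1{2d}\Big)\frac1F .
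$$

By induction, the sum of $H_o\langle1/F\rangle$ over the modules of any one level is less than 2.

A module has $\langle1/T\rangle\le32m\beta\langle1/F\rangle$ cells per unit time. Its setup cost is therefore at most $3K_o\cdot32m\beta\langle1/F\rangle=96H_o\langle1/F\rangle/d$. Summing over the $d$ levels gives at most 192. ∎

**Lemma 4 (Formulas Far from Satisfiable)**

*If the formula is far from satisfiable, every periodic policy incurs a cost of at least $aH_o/\sqrt{m^3\mu}$ at the facilities of the module with hub $o$. The constant $a>0$ depends only on $\gamma$ and $\bar c$.*

**Proof.** Write $\alpha,\beta$ for the parameters of the module, and let $j$ range over its tests. Put

$$
W=\langle I_o\rangle+\sum_jp_{oj}\langle I_j\rangle,\qquad \nu=\nu_o+\mathbb E\,\nu_{x(\omega,b)} .
$$

Charging holding costs on on-hand stock, the module costs at least

$$
H_o\Big(W+\frac{\nu}{m^3\beta}\Big)\ge2H_o\sqrt{\frac{W\nu}{m^3\beta}} . \tag{4}
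$$

Let $\rho_*=1/(2+\bar c)\le\rho_o$ and $\delta=\gamma\rho_*/(96\nu)$. Choose $t$ uniformly in a period, and let $\Delta$ denote increments over $[t,t+\delta]$. Call $t$ *good* if the hub runs throughout this window. This has probability at least $\rho_*-\nu_o\delta$. Define

$$
z_i=\frac{\Delta E_i-c_o\delta}{(\beta-\alpha)\delta},\qquad V=\frac{|\Delta I_o|+\sum_jp_{oj}|\Delta I_j|}{(\beta-\alpha)\delta}.
$$

Since $I\ge0$, we have $\mathbb EV\le4W/(\beta\delta)$. Give each unknown $x$ the value $1-z_x$. This value is nonnegative, and it is zero if the facility runs throughout the window.

We first bound the residuals. The rows of $P$ for the hub and the tests sum to 1, so at these facilities

$$
z_i-(Pz)_i=\frac{\Delta I_i}{(\beta-\alpha)\delta}.
$$

For good $t$ we have $z_o=0$, and $z_j\le0$ for every test. Hence $\sum_jp_{oj}|z_j|=\Delta I_o/((\beta-\alpha)\delta)$, and so

$$
\sum_jp_{oj}|(Pz)_j|\le V .
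$$

An equation (3a) with test $j$ has absolute residual $|(Pz)_j|$. For an equation (3b) or (3c) with tests $j,j'$, the mirror cancels in $(Pz)_j-(Pz)_{j'}$. Its absolute residual is therefore at most $6(|(Pz)_j|+|(Pz)_{j'}|)$. Thus $\varepsilon\le36V$ for good $t$.

Next we bound $\sigma$. Let $\sigma'$ be the probability over $(\omega,b)$ that facility $x(\omega,b)$ starts or stops in the window. Then $\mathbb E\sigma'\le2(\nu-\nu_o)\delta$. An unknown that is idle throughout has value at least $1/\beta\ge m$. By (3a) and Markov's inequality, this has probability at most $(1+\varepsilon)/m$. So $\sigma\le\sigma'+\gamma/16+\varepsilon$.

Lemma 2(b) now gives $\sigma'+(864\mu/\gamma)V\ge\gamma/16$ for every good $t$. Taking expectations,

$$
\frac{3456\,\mu W}{\gamma\beta\delta}\ge\frac{\gamma\rho_*}{16}-2\nu\delta=\frac{\gamma\rho_*}{24}.
$$

Substituting for $\delta$ shows that $W\nu=\Omega(\gamma^3\rho_*^2\beta/\mu)$, and (4) completes the proof. ∎

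**Theorem 1 (Hardness of Approximation)**

*Fix $0<\rho'<\rho''<1$. The following hold for acyclic networks with a single end item.*

*(a) With all utilizations in $[\rho',\rho'']$, approximating $C^*$ within any constant factor is NP-hard.*

*(b) Under ETH, no polynomial-time algorithm approximates $C^*$ on these networks within a factor $o\big((\log n)^{1/4}/\log\log n\big)$.*

*(c) There is an absolute constant $a'>0$ such that, for every sufficiently large fixed $D$, approximating $C^*$ within $a'D^{1/4}/\sqrt{\log D}$ is NP-hard on networks of depth at most $D$ with all utilizations at least $1/2$.*

**Proof.** A module has $(mq)^{O(\mu)}$ facilities, so the network satisfies

$$
m^2\le\log_2n=O\big(m^2\mu\log(mq)\big). \tag{5}
$$

It can be built in time polynomial in $n$, which is polynomial in $q$ for fixed $m$.

For (c), take $\bar c=0$ and $\kappa=1$. The depth is $3m^2+1$, and all utilizations are at least $1/2$. If the formula is satisfiable, Lemmas 1 and 3 give $C^*\le193$. If it is far from satisfiable, Lemmas 1 and 4 give

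$$
C^*\ge\frac{da}{\sqrt{m^3\mu}}=a\sqrt{m/\mu}.
$$

Take the largest power of two $m$ with $3m^2+1\le D$.

For (a) and (b), choose $\bar c$ and $\kappa$ so that $1/(1+c)\in[\rho',\rho'']$ for all $c\in[\bar c,\bar c+\kappa]$. Place $L=\lceil1/\beta_1\rceil$ copies of the network in series, with the end facility of each copy sending all of its output to the first hub of the next. Only the last copy has external demand, and only the first hub of the first copy keeps its echelon cost. Every copy then has the same $H_i$ and $K_i$ as before, and (5) still holds.

If the formula is far from satisfiable, Lemma 4 gives $C^*\ge La\sqrt{m/\mu}$. If it is satisfiable, take $Z$ from Lemma 3, and in copy $l$ use

$$
Z_i(t)+(L-l)+\bar c\,(t\bmod 1/\beta_1).
$$

This is a sawtooth schedule, because every row of $P$ except that of the end item sums to 1. Its holding cost is at most $(1+\bar c)L$. The additional jumps cost at most $\beta_1\sum_k2/(m^3\beta_k)\le1$ per copy. Hence $C^*\le(194+\bar c)L$.

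The gap is $\Omega(\sqrt{m/\mu})$, and a large fixed $m$ proves (a).

For (b), start from a 3SAT instance with $q_0$ variables, so that $q=q_0^{O(1)}$, and take $m$ of order $q_0^{1/4}$. By (5), $\log n=O(m^2\mu^2)=o(q_0)$ and $\mu=O(\log\log n)$. The gap is therefore $\Omega\big((\log n)^{1/4}/\log\log n\big)$. A polynomial-time algorithm with a ratio of smaller order would solve 3SAT in time $2^{o(q_0)}$. ∎

The zero costs in this construction are inessential. In the satisfiable case, chattering with $\epsilon=1/(2n)$ gives stocks $O(n)$, and $O(n)$ runs per unit time wherever $K_i=0$. Raising every zero setup cost and zero echelon cost to $n^{-2}$ thus adds only $O(1)$, and it cannot lower $C^*$ in the other case.

We turn to the algorithm. From now on all $\rho_i\ge\rho_0$ for a fixed rational $\rho_0>0$, and constants in $O(\cdot)$ depend only on $\rho_0$. Put

$$
p_0=\frac{\rho_0}4,\qquad\Lambda=\min\Big\{D,\ \log_2\frac{D}{1-\rho_{\max}}\Big\},\qquad\Gamma(w)=\sum_iH_i\,\big(w_i-(Pw)_i\big)^+ .
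$$

The function $\Gamma$ is convex, and it satisfies

$$
\Gamma(\max(w,w'))\le\Gamma(w)+\Gamma(w'),\qquad\sum_iH_iw_i\le D\,\Gamma(w). \tag{6}
$$

The first inequality holds term by term. The second follows from $w\le A(w-Pw)^+$ and $HA=hA^2\le DH$, where $H$ and $h$ are row vectors.

For a periodic policy, let $C_K$ and $C_H$ be its setup and holding costs, and let $U_i=\langle E_i\rangle$. A run of length $s$ contributes an area of at least $c_is^2/2$ under $E_i$, and an idle spell of length $s$ contributes at least $s^2/2$. Convexity, together with (6) and $\Gamma(U)=C_H$, gives

$$
U_i\ge\frac{c_i\rho_i^2+(1-\rho_i)^2}{2\nu_i}=\frac{1-\rho_i}{2\nu_i},\qquad\sum_iH_iU_i\le D\,C_H. \tag{7}
$$

**Lemma 5 (Lower Bound)**

*For every periodic policy there are powers of two $T_i$, and for each power of two $\tau$ a random vector $w^\tau$ with $0\le w^\tau\le c$, such that*

1. $\sum_iK_i/T_i=O(C_K)$;
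2. $\Pr[w^\tau_i=c_i]\ge p_0$ *whenever* $T_i\ge\tau$;
3. $\sum_\tau\tau\,\mathbb E\Gamma(w^\tau)=O\big(\sqrt{\Lambda\log D}\big)\,C_H$.

**Proof.** Let $\Theta$ be the period. We work with the scales $\tau=\Theta2^{-k}$, $k\ge0$, and take $w^\tau=0$ at larger scales. Rounding all scales down to powers of two afterwards costs at most a factor 2.

Let $T_i$ be the largest scale not exceeding $\rho_0/(4\nu_i)$. This gives property 1. Put $N_\tau=\{i:T_i=\tau\}$. It suffices to obtain property 2 for $i\in N_\tau$. Indeed, we can then replace $w^\tau$ by $\max_{\tau'\ge\tau}w^{\tau'}$, which by (6) at most doubles the sum in property 3.

Let $M=1+4/\rho_0$, and define $\bar E=\min(E,MU)$ and $\bar I=\bar E-P\bar E$. Since $E\ge PE$ and $U\ge PU$, we have $0\le\bar I\le MU$. Also $\sum_jH_j\langle\bar I_j\rangle=\sum_jh_j\langle\bar E_j\rangle\le C_H$.

Divide the period into cells of length $\tau$, and select the cell containing a uniform time $t$. For a function $f$, let $\partial_\tau f$ be its mean on the right half of this cell minus its mean on the left half, divided by $\tau/2$. Then $\partial_\tau\bar E_i\le c_i$.

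Let $i\in N_\tau$. The facility runs throughout the cell with probability at least $\rho_i-2\nu_i\tau\ge\rho_0/2$. By (7), $c_i\tau\le U_i$. By Markov's inequality, $E_i(t)>(M-1)U_i$ has probability at most $\rho_0/4$. So with probability at least $p_0$ the facility runs and is untruncated on the whole cell, in which case $\partial_\tau\bar E_i=c_i$.

Define $z_i=0$ on $N_\tau$ and $z_i=|\partial_\tau\bar I_i|+(Pz)_i$ elsewhere. Set

$$
w^\tau=(\partial_\tau\bar E-z)^+ .
$$

Property 2 holds on $N_\tau$. The terms of $\Gamma(\partial_\tau\bar E-z)$ vanish outside $N_\tau$, so (6) gives

$$
\Gamma(w^\tau)\le\sum_{i\in N_\tau}H_i\big(|\partial_\tau\bar I_i|+(Pz)_i\big)=\sum_jH_j^\tau\,|\partial_\tau\bar I_j| .
$$

Here a path $i_0,\dots,i_k$ has weight $h_{i_0}p_{i_0i_1}\cdots p_{i_{k-1}i_k}$, and $H_j^\tau$ is the total weight of the paths that end at $j$ and meet $N_\tau$. The equality follows by splitting each such path at its last facility in $N_\tau$. Note that $H_j^\tau\le H_j$ and $\sum_\tau H_j^\tau\le DH_j$.

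It remains to bound $\sum_{j,\tau}H_j^\tau s_{j\tau}$, where $s_{j\tau}=\tau\,\mathbb E|\partial_\tau\bar I_j|$. Facilities with $\bar I_j=0$ contribute nothing. For the others, let $f_\tau$ be the function obtained by averaging $\bar I_j/\langle\bar I_j\rangle$ over cells of length $\tau$. Then

$$
s_{j\tau}=4\langle\bar I_j\rangle\,\big\langle|f_{\tau/2}-f_\tau|\big\rangle .
$$

Pinsker's inequality (see [5]) gives

$$
\big\langle|f_{\tau/2}-f_\tau|\big\rangle^2\le2\big\langle f_{\tau/2}\ln f_{\tau/2}\big\rangle-2\big\langle f_\tau\ln f_\tau\big\rangle .
$$

The right side telescopes, so

$$
\sum_\tau s_{j\tau}^2\le32\langle\bar I_j\rangle^2\ln\frac{MU_j}{\langle\bar I_j\rangle}\le32\Big[\langle\bar I_j\rangle^2\ln(MD)+\frac{U_j^2}{D^2}\Big].
$$

The last step uses $\ln y\le y^2$. By (7),

$$
\sum_jH_j\Big(\sum_\tau s_{j\tau}^2\Big)^{1/2}=O\big(\sqrt{\log D}\big)\,C_H. \tag{8}
$$

Since $\sum_\tau(H_j^\tau)^2\le DH_j^2$, the Cauchy–Schwarz inequality proves property 3 with $D$ in place of $\Lambda$.

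For the other term in $\Lambda$, divide the pairs $(j,\tau)$ into three classes.

- Suppose $\tau\le U_j/D$. Since $|\partial_\tau\bar I_j|\le1/\rho_0$, these pairs contribute at most $\sum_j2H_jU_j/(\rho_0D)=O(C_H)$.
- Suppose $\tau\ge D^2U_j/(1-\rho_{\max})$. By (7), every $i\in N_\tau$ has $U_i\ge D^2U_j$. Moreover $s_{j\tau}\le4U_j$, $H_j^\tau\le\sum_{i\in N_\tau}H_iA_{ij}$ and $\sum_jA_{ij}\le D$. These pairs contribute at most $4\sum_iH_iU_i/D\le4C_H$.
- For each $j$, only $O\big(\log(D/(1-\rho_{\max}))\big)$ scales remain. The Cauchy–Schwarz inequality and (8) give the required bound on their contribution. ∎

We may assume that some $K_i>0$, since otherwise $C^*=0$ by chattering. By (7),

$$
C^*\ge C_0:=\max_i\sqrt{2K_iH_i(1-\rho_i)/D}.
$$

The algorithm has five steps. Throughout, $\tau$ ranges over powers of two.

1. Choose powers of two $\tau_{\min}<\tau_{\max}$, of polynomial bit length, with $\tau_{\min}\Gamma(c)\le C_0$ and $\sum_iK_i/\tau_{\max}\le C_0$. Let $R=\lceil(2/p_0)\ln(2D)\rceil$.

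2. For each $\tau\in(\tau_{\min},\tau_{\max}]$, start from $v^{(0)}=0$. For $k=1,\dots,R$, let $(v^{(k)},y^{(k)})$ solve the linear program

$$
\begin{aligned}
\min\ \ &\tau\,\Gamma(v)+\sum_iK_iy_i/\tau\\
\text{s.t. }\ &c_i-v_i\le(1-p_0+p_0y_i)\big(c_i-v_i^{(k-1)}\big)\quad\forall i\in N,\\
&0\le v\le c,\qquad0\le y\le1 .
\end{aligned}
$$

3. Let $S_\tau=\{i:\sum_ky_i^{(k)}\le R/2\}$. Obtain $v^\tau$ from $v^{(R)}$ by raising the entries in $S_\tau$ to $c_i$. Put $v^{\tau_{\min}}=c$, $u^\tau=\max_{\tau'\ge\tau}v^{\tau'}$ and $u^{2\tau_{\max}}=0$.

4. With sums over $\tau_{\min}\le\tau\le\tau_{\max}$, put

$$
Y=A\sum_\tau\tau\,(u^\tau-Pu^\tau)^+,\qquad Z(t)=Y-\sum_\tau(u^\tau-u^{2\tau})\big(\tau-(t\bmod\tau)\big).
$$

5. Let $\chi$ be a power of two within a factor 2 of $\sqrt R$. Return the policy given by (2) for the schedule $Z(\chi t)/\chi$.

**Theorem 2 (Approximation Algorithm)**

*Suppose that all utilizations are at least a fixed $\rho_0>0$, and that some setup cost is positive. On any acyclic network, the algorithm runs in polynomial time. It returns a feasible policy together with an upper bound on its cost, and this bound is*

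$$
O\big(\Lambda^{1/4}\log^{3/4}D\big)\,C^* .
$$

*Each facility starts runs only at multiples of its own power-of-two interval, although its lots need not be equal.*

**Proof.** Apply Lemma 5 to a periodic policy of cost at most $2C^*$. Let $\lambda$ be a power of two within a factor 2 of $(\Lambda\log D)^{1/4}$, and put

$$
G_\tau=\tau\,\mathbb E\Gamma(w^{\lambda\tau})+\sum_{i:\,T_i<\lambda\tau}K_i/\tau .
$$

Properties 1 and 3 give $\sum_\tau G_\tau=O(\lambda)C^*$.

In round $k$ of Step 2, take $v=\mathbb E\max(v^{(k-1)},w^{\lambda\tau})$ and $y_i=\mathbf 1[T_i<\lambda\tau]$. This pair is feasible by property 2. By convexity and (6), its value is at most $\tau\Gamma(v^{(k-1)})+G_\tau$. Summing over the rounds gives

$$
\tau\,\Gamma(v^{(R)})+\sum_k\sum_iK_iy_i^{(k)}/\tau\le R\,G_\tau .
$$

In particular, $\sum_{i\notin S_\tau}K_i/\tau\le2G_\tau$. For $i\in S_\tau$, multiplying the constraints of the $R$ rounds gives

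$$
c_i-v_i^{(R)}\le c_i\exp(-p_0R/2)\le\frac{c_i}{2D}\le\frac{v_i^{(R)}}D .
$$

By (6), raising these entries increases $\Gamma$ by at most $\Gamma(v^{(R)})$. Hence $\tau\Gamma(v^\tau)\le2RG_\tau$.

Let $\tau_i$ be the largest $\tau$ with $u_i^\tau=c_i$. Either $\tau_i=\tau_{\max}$ or $i\notin S_{2\tau_i}$. Using Step 1 and (6), we obtain

$$
\sum_iK_i/\tau_i=O(\lambda)C^*,\qquad\sum_\tau\tau\,\Gamma(u^\tau)\le2\sum_\tau\tau\,\Gamma(v^\tau)=O(R\lambda)C^*. \tag{9}
$$

The function $Z_i$ has slope $c_i$. Its jumps are downward and occur only at multiples of $\tau_i$. Summation by parts gives $Z(t)=Y-\sum_\tau\theta_\tau(t)u^\tau$, with scalars $0\le\theta_\tau(t)\le\tau$. The choice of $Y$ therefore ensures $Z\ge PZ$. The holding cost of $Z$ is at most $\sum_ih_iY_i=\sum_\tau\tau\Gamma(u^\tau)$.

Step 5 multiplies the setup cost by $\chi$ and divides the holding cost by $\chi$. By (9) and Lemma 1(b), the policy costs at most

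$$
\chi\sum_iK_i/\tau_i+\frac1\chi\sum_ih_iY_i=O\big(\lambda\sqrt R\big)\,C^* ,
$$

which is the stated bound.

There are polynomially many scales. The constraint matrix in Step 2 becomes independent of $k$ if the variables $(c_i-v_i^{(k-1)})y_i$ are used in place of $y_i$, with $y_i=0$ when $v_i^{(k-1)}=c_i$. Taking basic optimal solutions, the bit length therefore grows only by a polynomial additive amount in each round. Finally, $Z_i$ is smallest at the left end of each dyadic cell. Evaluating (2) at $t$ thus requires only $t$ and the next multiple of each scale. ∎

If the utilizations are also bounded away from 1, then $\Lambda=O(\log D)$ and the ratio is $O(\log D)$. In general $\Lambda\le D$, and Theorem 1(c) shows that the exponent $1/4$ cannot be lowered unless P = NP.

Three questions remain open. The first is the exact power of $\log n$ for utilizations in a fixed interval. The second is the best ratio when utilizations tend to 0. The third is whether Theorem 1 has an analogue for assembly trees, since our reduction needs items with several uses.

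**Example.** We illustrate the mapping with $m=4$, which is too small for the estimates above but shows how the phases work. Let $\omega$ be the empty word, $e=01$ and $Q=v_1\vee\neg v_2\vee v_3$. Suppose that $v_1$ and $v_2$ are false and $v_3$ is true. Lemma 2(a) gives the following phases in (3c).

| $b$ | $x_{v_1}$ | $x_{\neg v_2}$ | $x_{v_3}$ | $x(\omega,b)$ | $y_1$ | $y_2$ |
|---|---|---|---|---|---|---|
| 00 | 01 | 00 | 00 | 00 | 01 | 00 |
| 01 | 00 | 01 | 01 | 01 | 00 | 01 |
| 10 | 11 | 10 | 10 | 10 | 11 | 10 |
| 11 | 10 | 11 | 11 | 11 | 10 | 11 |

In each row the two sides carry the same phases, so one mirror can offset both. Each column contains all four phases, so the four unknowns in (3a) stop in turn.

In the schedule of Lemma 3, the test of (3a) holds an average stock of $(\beta-\alpha)T/8$ over a cell. If its four unknowns stopped together, it would need $(\beta-\alpha)T/2$. In general, staggering reduces this stock by a factor $m$. When the formula is far from satisfiable, the proof of Lemma 4 shows that no policy can reduce a module's product of stock and setup frequency by more than a factor $O(\log m)$.
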